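\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CI}{\mathcal C}

\title{\textbf{The Limits of Trading Scope for Credibility\\ under Bounded Factor Confounding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When parallel trends fails for some cohorts, \citet{arora2026} propose to drop those with visible
pre-trends and report an honest interval for the rest. We ask how much any such rule can gain. We study $K$
equally sized cohorts that adopt in consecutive periods, with independent Gaussian errors of size $\sigma$
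and unrestricted effects at a fixed event time. Differential trends are driven by a fixed number $r$ of
factors and bounded by $B\ge\sigma$. Let $L=\log(KB/\sigma)$. For large $K\ge L$, every honest
$(1-\alpha)$ interval for every data-chosen convex weighting of the cohorts has worst-case expected length
at least of order $\sigma\sqrt{L/K}/(\log L)^2$. This holds even with one factor and about half the cohorts
exactly clean, so no data-driven rule attains the root-$K$ rate available when the clean cohorts are known.
An honest interval for the full average treatment effect on the treated has length of order
$\sigma\sqrt{L/K}+B/K$, with no condition on factor strength. Narrowing the target therefore improves
worst-case length by at most a factor of order $(\log\log K)^2$ if coverage is conditional on the
selection, if a fraction $2\alpha$ of the cohorts is kept, or if $B\le\sigma\sqrt{K\log K}$. Outside these
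cases the gain can be large, and a lottery over cohorts achieves it. For fixed $K$, the impact effect, and
all but finitely many $\alpha$, we find the exact order of the shortest expected length under parallel
trends as a function of the number of cohorts kept.
\end{abstract}

\medskip
\noindent\textbf{Keywords. } Difference-in-differences, Staggered adoption, Honest inference, Interactive fixed effects, Minimax lower bounds.

\smallskip
\noindent\textbf{JEL classification. } C12, C21, C23.

\section{Introduction}

In a staggered difference-in-differences design, parallel trends can be right for one cohort and wrong for
the next. The usual estimate of the average treatment effect on the treated (ATT) then inherits the
violations of the offending cohorts. \citet{arora2026} respond by changing the target. They keep the cohorts
whose estimated pre-trends are flat and report the local ATT (LATT) for that subpopulation. Their interval
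corrects for the selection by the method of \citet{lee2016}, and is widened by a bound on the remaining
violation as in \citet{rambachan2023}. They also derive optimal credibility weights, and leave open how those
weights perform when credibility must be estimated. \citet{arora2026b} learns such weights with a Bayesian
model.

In these proposals the gain from narrowing comes from a premise, that cohorts with flatter pre-trends have
smaller violations after treatment. To learn how far the idea can be pushed, one needs a model that supplies
this link and a comparison over all rules. We take the standard model of why parallel trends fails, in which
cohorts have different exposures to a few common shocks. We bound the resulting differential trends by $B$
and leave the shocks and exposures otherwise arbitrary. The model supports the premise, since with $r$
factors at most $r$ cohorts can be exactly flat before adoption and violate parallel trends on impact.
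Throughout, $K$ equally sized cohorts adopt in consecutive periods, errors are independent and Gaussian with
standard deviation $\sigma\le B$, and $r$ and the event time are fixed. We write $L=\log(KB/\sigma)$.

The paper has three results. The first, and the main one, is a lower bound that covers every way of choosing
the subpopulation. The researcher may use all the data, before and after treatment, to pick any convex
weights on the cohorts. For large $K\ge L$, an honest interval for the resulting effect still has worst-case
expected length at least of order $\sigma\sqrt{L/K}/(\log L)^2$. The bound needs only one factor, and it
holds when about half of the cohorts are known to be exactly clean. A researcher told which half would attain
$\sigma/\sqrt K$. No screen and no feasible weighting can match that rate.

The second result is that the full ATT can be estimated almost as well. A constrained least-squares
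imputation gives an honest interval of length of order $\sigma\sqrt{L/K}+B/K$. The term $B/K$ is also
unavoidable for any subpopulation if coverage is to hold conditionally on the selection, or if a fraction
$2\alpha$ of the cohorts is to be kept, where $1-\alpha$ is the confidence level. In those cases, and whenever
$B\le\sigma\sqrt{K\log K}$, narrowing the target shortens the worst-case interval by at most a factor of
order $(\log\log K)^2$.

The third result describes the remaining case, with unconditional coverage, few retained cohorts and precise
data. Here scope does buy credibility. For fixed $K$ and the impact effect, the shortest honest interval for
a set of at least $k$ cohorts has expected length of order $\sigma^{1-\gamma}B^\gamma$ when parallel trends
in fact holds. We give the exponent $\gamma$ exactly for all but finitely many $\alpha$. When $k/K$ is much
smaller than $\alpha/r$ and $\alpha$ is small, it is close to $rk/(\alpha K)$. The rate is attained by
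drawing the cohorts at random.

Earlier lower bounds on length after selection concern a given selection rule. \citet{kivaranovic2021} and
\citet{hoff2025} show that conditional coverage can force infinite expected length, and \citet{chen2025} find
a logarithmic cost for estimating the value of a threshold rule. Our main bound is uniform over rules, needs
only unconditional coverage, and comes from confounding. In factor models with staggered adoption,
\citet{athey2021} model adoption as random, \citet{farias2021} limit effect heterogeneity, and
\citet{arkhangelsky2024} require early factors and late loadings to span. \citet{armstrong2022} allow weak
factors when the target is a regression coefficient, and \citet{bordino2026} give local minimax bounds for
fixed linear functionals. \citet{chen2023} obtains guarantees for synthetic control by averaging over
treatment dates, an idea that also drives our upper bound. We know of no earlier lower bound for data-chosen
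targets in this model, and no earlier proof that a single bounded factor costs a power of $\log K$ relative
to the root-$K$ rate. The tools we borrow are credited where they are used.

Section~\ref{sec:setup} states the model. Section~\ref{sec:lower} gives the lower bounds and
Section~\ref{sec:upper} the interval for the ATT. Section~\ref{sec:frontier} finds the exchange rate between
scope and length, and Section~\ref{sec:conc} concludes. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Subpopulation effects under factor confounding}\label{sec:setup}

\subsection{Setup}

Cohorts are labelled by their adoption dates $g\in\{2,\dots,K+1\}$, and $\infty$ labels the never-treated
group. We fix an event time $h\ge0$ and observe periods $t=1,\dots,T$, where $T=K+h+1$. Write $\tau_g(t)$ for
the treatment effect and $\delta_g(t)$ for the differential trend of cohort $g$ in calendar period $t$. The
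cohort effect of interest is $\theta_g=\tau_g(g+h)$.

\begin{assumption}[Sampling]\label{ass:main}
The data are the group means
\[
\bar Y_{gt}=a_g+b_t+\delta_g(t)+\tau_g(t)+\sigma\xi_{gt},\qquad
\bar Y_{\infty t}=a_\infty+b_t+\sigma_0\xi_{\infty t}.
\]
The errors $\xi$ are independent standard normal, and $\sigma>0$ and $\sigma_0\in[0,\sigma]$ are known. There
is no anticipation, so $\tau_g(t)=0$ for $t<g$. The fixed effects and the remaining treatment effects are
unrestricted.
\end{assumption}

The event-study coefficients are
$\hat\beta_g(t)=(\bar Y_{gt}-\bar Y_{g,g-1})-(\bar Y_{\infty t}-\bar Y_{\infty,g-1})$. In the following class
they have mean $\tau_g(t)+\delta_g(t)$.

\begin{definition}[Factor class]
For $r\ge1$, the class $\Delta^F(r,B)$ consists of the differential trends that satisfy
\[
\delta_g(t)=\lambda_g'(f_t-f_{g-1})\quad\text{and}\quad\lvert\delta_g(t)\rvert\le B\qquad\text{for all }g,t,
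\]
for some $\lambda_g,f_t\in\mathbb R^r$. A cohort is clean if $\delta_g(t)=0$ for every $t$.
\end{definition}

We maintain Assumption~\ref{ass:main}, $K\ge2$, $B\ge\sigma$ and $\alpha\in(0,1/2)$ throughout. Our examples
use the following fact. If a matrix $F$ has rank at most $r$ and entries bounded by $B/2$, then it is an
admissible matrix of untreated cohort means. Take $a_g=F_{g,g-1}$, $a_\infty=b_t=0$ and
$\delta_g(t)=F_{gt}-F_{g,g-1}$.

\subsection{Procedures}

\begin{definition}[Honesty and scope]
A procedure is a measurable, possibly randomized, map from the data to an interval $\CI$ and weights
$\hat w_g\ge0$ that sum to one. Its target is $\theta(\hat w)=\sum_g\hat w_g\theta_g$. It is honest over a
class if $\Pr(\theta(\hat w)\in\CI)\ge1-\alpha$ at every parameter value with $\delta$ in the class. It is
conditionally honest if this holds given $\hat w$. It has scope $k$ if always $\max_g\hat w_g\le1/k$.
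\end{definition}

Equal weights on at least $k$ cohorts have scope $k$. Scope $1$ is no restriction, and scope $K$ forces the
target to be the ATT. The definition covers the flatness screen of \citet{arora2026}, its randomized version,
their feasible credibility weights, and any rule for switching between the LATT and the ATT. A procedure may
depend on $r$ and $B$. We write $\Pr_0$ and $\E_0$ for probability and expectation when all means are zero,
and $\lvert\CI\rvert$ for length.

\section{A lower bound for every subpopulation}\label{sec:lower}

We state the main bound on a small class that is favourable to screening. Let $\Delta^{1/2}(B)$ consist of
those $\delta\in\Delta^F(1,B)$ for which at least $K/2-1$ cohorts are clean. A lower bound on this class
applies to every larger one.

\begin{theorem}[No data-chosen subpopulation attains the root-$K$ rate]\label{thm:lower}
There are constants $c>0$ and $K_0$, depending only on $\alpha$, such that the following holds whenever
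$K\ge K_0$, $h<K$ and $L\le K$. Every procedure that is honest over $\Delta^{1/2}(B)$ satisfies
\[
\Pr\Big(\lvert\CI\rvert\ge\frac{c\,\sigma}{(\log L)^2}\sqrt{\frac LK}\Big)\ \ge\ \frac12-\alpha
\]
at some parameter value with $\delta\in\Delta^{1/2}(B)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The example behind the theorem is easiest to describe for $h=0$. Give each date a random sign $u_t$, and give
cohort $g$ the untreated path $x\,u_gu_t$. Before adoption the path has random signs. At adoption it equals
$x$ for every cohort, so it mimics a treatment effect that no weighting averages away. On a block of $n$
cohorts and $n$ dates, such a pattern cannot be reliably detected if $x$ is a small multiple of
$\sigma/\sqrt n$.

Three further steps give the theorem. First, a single factor can be reused on $J$ consecutive blocks, by
letting the factor grow and the loadings shrink geometrically from block to block. The bound $B$ allows $J$
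of order $L/\log L$, so the blocks have length about $K/J$ and the hidden bias grows by $\sqrt J$. Second,
evidence about the bias would normally accumulate across blocks. We prevent this by drawing the amplitudes
from one of two distributions that differ in their means and agree in many higher moments. Third, the
researcher could look for cohorts whose effects are the same under both distributions. We show that with high
probability there are none. The two posterior means of $\theta_g$ are separated, in the same direction, for
all $K$ cohorts at once.

\begin{remark}[Ex-ante and data-driven selection]
A researcher told which cohorts are clean can average their $\hat\beta_g(g+h)$ and obtain an interval of
length $O(\sigma/\sqrt K)$ on $\Delta^{1/2}(B)$. By Theorem~\ref{thm:lower}, every data-driven rule loses a
factor of at least $(\log K)^{1/2-o(1)}$ in the worst case, even when $B=\sigma$. In this model, estimated
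credibility weights cannot reproduce the performance of known ones.
\end{remark}

A second and much simpler obstacle is a shock that hits one cohort on its adoption date. The argument is that
of \citet{pratt1961}.

\begin{proposition}[The cost of one undetectable cohort]\label{prop:one}
A procedure with scope $k$ that is honest over $\Delta^{1/2}(B)$ satisfies
\[
\E_0\lvert\CI\rvert\ge\frac{2B}K\Big(1-\frac{\alpha K}k\Big).
\]
If it is conditionally honest, then $\E_0\lvert\CI\rvert\ge2(1-\alpha)B/K$ whatever its scope.
\end{proposition}

\begin{proof}
Fix $g$ and $\lvert x\rvert\le B$. Let $\delta_g(t)=-\tau_g(t)=x\mathbf 1\{t\ge g\}$ and set all other
parameters to zero. The data have law $\Pr_0$ and the target is $-x\hat w_g$. Put $y=\lvert\CI\rvert/(2B)$.
The fraction of $x\in[-B,B]$ for which $-x\hat w_g\notin\CI$ is at least $k(\hat w_g-y)$. This is trivial if
$\hat w_g\le y$, and otherwise the fraction is at least $(\hat w_g-y)/\hat w_g$. Honesty gives
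$k\,\E_0(\hat w_g-y)\le\alpha$, and summing over $g$ proves the first claim. For the second, condition on the
event that $g$ is the first cohort of largest weight. There $\hat w_g\ge1/K$, so the covered fraction is at
most $Ky$. Hence the conditional mean of $Ky$ is at least $1-\alpha$ on each such event.
\end{proof}

\section{Keeping the full population}\label{sec:upper}

The lower bounds are nearly attained without dropping any cohort. The reason is that a bounded low-rank
matrix that is small before adoption must be small shortly after adoption for most cohorts. For a $K\times T$
matrix $A$, write
\[
s_g^2=\sum_{t<g}A_{gt}^2,\qquad v_g=\lvert A_{g,g+h}\rvert .
\]
The next lemma is the elliptical potential argument of the bandit literature \citep{abbasi2011,russo2013},
and we claim no novelty for it. Related bounds appear in \citet{woodruff2022} and in a recent preprint on
nearly triangular matrices \citep{triangular2026}. That preprint also uses the geometric rescaling of rows
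and columns that appears in our examples.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $A$ have rank at most $d$ and entries bounded by $B'$. For any $\varepsilon>0$ and any set $S$ of $N$
cohorts whose adoption dates differ pairwise by more than $h$,
\[
\prod_{g\in S}\Big(1+\frac{v_g^2}{s_g^2+\varepsilon^2}\Big)\le\Big(1+\frac{NB'^2}{\varepsilon^2}\Big)^d .
\]
\end{lemma}

\begin{proof}
List $S$ as $g_1<\dots<g_N$. Write $A_{g_i,g_j+h}=\lambda_i'f_j$, where the $f_j$ span $\mathbb R^{d'}$ and
$1\le d'\le d$. (If this submatrix is zero there is nothing to prove.) Let $G=\sum_jf_jf_j'$,
$\kappa=\varepsilon^2/(NB'^2)$ and $V_i=\kappa G+\sum_{j<i}f_jf_j'$. Since $g_j+h<g_i$ for $j<i$, we have
$\lambda_i'V_i\lambda_i\le\varepsilon^2+s_{g_i}^2$. By Cauchy--Schwarz,
$v_{g_i}^2\le(\varepsilon^2+s_{g_i}^2)f_i'V_i^{-1}f_i$. Finally
$1+f_i'V_i^{-1}f_i=\det V_{i+1}/\det V_i$, and these ratios multiply to $(1+1/\kappa)^{d'}$.
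\end{proof}

We apply the lemma to the error of a least-squares fit. Let $\bar B=B+C_0\sigma\sqrt{\log K}$ for a constant
$C_0$. Let $\hat D$ minimize $\sum_g\sum_{t<g}(\hat\beta_g(t)-D_{gt})^2$ over $K\times T$ matrices $D$ of rank
at most $r+2$ with entries bounded by $\bar B$. The imputed cohort effects are
\begin{equation}\label{eq:est}
\hat\theta_g=\hat\beta_g(g+h)-\hat D_{g,g+h}.
\end{equation}

\begin{theorem}[Attainable lengths]\label{thm:upper}
There are positive constants $C_0$, $C$ and $c$, depending only on $(r,h,\alpha)$, for which the following
intervals are honest over $\Delta^F(r,B)$.
\begin{enumerate}
\item[(i)] (Full population.) The interval for the ATT centred at $K^{-1}\sum_g\hat\theta_g$, with length
$C(\sigma\sqrt{L/K}+B/K)$.
\item[(ii)] (Lottery.) Provided $L\le cK$, the interval for the LATT of $\lfloor cK/L\rfloor$ cohorts drawn
uniformly at random, centred at the average of their $\hat\theta_g$, with length $C\sigma\sqrt{L/K}$.
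\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Part (ii) shows that, for $L\le cK$, Theorem~\ref{thm:lower} is sharp up to the factor $(\log L)^2$. Part (i)
limits what narrowing the target can achieve.

\begin{corollary}[The gain from narrowing]\label{cor:gain}
Let $K\ge K_0$ and $h<K$. Consider a procedure that is honest over $\Delta^F(r,B)$, and suppose that (a) it is
conditionally honest, or (b) it has scope $k\ge2\alpha K$, or (c) $B\le\sigma\sqrt{K\log K}$. Then the length
of the ATT interval in Theorem~\ref{thm:upper} is at most $C(\log\log K)^2$ times the worst-case expected
length of the procedure, where $C$ depends only on $(r,h,\alpha)$.
\end{corollary}

\begin{proof}
Under (a) or (b), Proposition~\ref{prop:one} gives an expected length of at least $B/K$. Under (c),
$B/K\le\sigma\sqrt{L/K}$. It remains to treat the term $\sigma\sqrt{L/K}$. If $B\le\sigma K$, then
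$\log K\le L\le2\log K\le K$ and Theorem~\ref{thm:lower} applies. If $B>\sigma K$, then (a) or (b) holds and
$\sigma\sqrt{L/K}\le2B/K$.
\end{proof}

Case (a) is the kind of guarantee that carving is designed to give. At the $95\%$ level, case (b) covers
every screen that always keeps a tenth of the cohorts.

\section{When narrowing helps}\label{sec:frontier}

Corollary~\ref{cor:gain} leaves open the case in which the data are precise, coverage is unconditional and
few cohorts are kept. We now fix $K$ and let $\sigma$ be small, which corresponds to large cohorts. We compare
intervals by their expected length when parallel trends in fact holds, while requiring honesty over the whole
class. The ATT interval cannot shrink with $\sigma$, by Proposition~\ref{prop:one}. An interval for a few
randomly drawn cohorts can, because the draw is unlikely to contain one of the worst offenders.

A uniformly drawn set of $k$ cohorts meets a given set of $m$ cohorts with probability
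\[
p(m)=1-\binom{K-m}k\Big/\binom Kk .
\]
Let $N=\min\{m:p(m)>\alpha\}$. This is the smallest number of offenders that the lottery cannot avoid with
probability $1-\alpha$.

\begin{theorem}[The exchange rate between scope and length]\label{thm:frontier}
Let $h=0$, fix $K$, $k$ and $r$, and suppose $p(N-1)<\alpha$. Consider the procedures that weight at least
$k$ cohorts equally, drop the others, and are honest over $\Delta^F(r,B)$. Among them,
\[
c\,\sigma^{1-\gamma}B^\gamma\ \le\ \inf\E_0\lvert\CI\rvert\ \le\ C\,\sigma^{1-\gamma}B^\gamma,
\qquad\gamma=\min\{1,r/N\},
\]
for positive constants that depend only on $(K,k,r,\alpha)$. The upper bound is attained by drawing $k$
cohorts uniformly at random.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The condition $p(N-1)<\alpha$ excludes only finitely many levels. As an example, take one factor, $K=50$ and
$\alpha=0.05$. Keeping one cohort gives $N=3$ and length of order $\sigma^{2/3}B^{1/3}$. Keeping two gives
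$N=2$ and $\sigma^{1/2}B^{1/2}$. Keeping three or more gives order $B$, however large the cohorts are. With
nine cohorts, the number in the shale application of \citet{arora2026}, we have $N=1$ for every $k$.

We do not recommend the lottery for practice. It spends its error probability on the chance of drawing an
offender, and its interval need not be valid for the cohorts actually drawn. Its role is to mark the limit,
since no use of the pre-trends to choose the cohorts improves on its rate.

\section{Conclusion}\label{sec:conc}

Under bounded factor confounding, flat pre-trends do carry information about later violations. In the
many-cohort design studied here, the structure that makes them informative also allows the violations to be
imputed on average. Apart from a factor of order $(\log\log K)^2$, no screen or weighting then improves on
the worst-case interval for the full ATT, unless it gives up both conditional coverage and a guaranteed
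scope of $2\alpha K$. This does not contradict the width comparison of \citet{arora2026}, which takes a
smaller sensitivity bound for the retained cohorts as given. It shows that a substantial worst-case advantage
must rest on information beyond a bounded factor model, such as knowledge of which cohorts are clean.

Some questions remain. We have not closed the $(\log L)^2$ gap between Theorems~\ref{thm:lower}
and~\ref{thm:upper}. The upper bounds use independent errors and equal cohort sizes, their constants are not
calibrated for applications, and the fit behind \eqref{eq:est} is a nonconvex problem.
Corollary~\ref{cor:gain} compares worst cases and leaves room for gains at particular configurations.

\appendix

\section{Omitted proofs}\label{app:proofs}

The first proof uses moment-matched priors in the manner of \citet{lepski1999} and \citet{cai2011}. It also
uses the second-moment and Hermite calculations for spiked matrices found in \citet{perry2018} and
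\citet{kunisky2019}. We rely on three classical facts.
\begin{enumerate}
\item[(F1)] Bernstein's inequality. A polynomial $P$ of degree at most $Q$ satisfies
$\lvert P'(0)\rvert\le(Q/\omega)\max_{[-\omega,\omega]}\lvert P\rvert$.
\item[(F2)] Hypercontractivity \citep[Chapter~5]{janson1997}. If $\psi$ lies in the $q$th Wiener chaos of a
standard normal vector and $m\ge2$, then $\lVert\psi\rVert_m\le(m-1)^{q/2}\lVert\psi\rVert_2$.
\item[(F3)] If $R$ is a sum of $n$ independent uniform signs divided by $\sqrt n$, then
$\E R^{2q}\le(2q-1)!!$. In particular $\E e^{R^2/4}\le\sqrt2$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\sigma=1$. Terms written $o(1)$ tend to zero as $L\to\infty$, uniformly in everything else.
Since $L\ge\log K$, they are small when $K_0$ is large. Define
\[
Q=\lceil2\log_2L\rceil,\quad\omega=\frac1{2\sqrt Q},\quad\eta=\frac{2\omega}Q,\quad
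J=\Big\lfloor\frac L{2\log L}\Big\rfloor,\quad n=2\Big\lceil\frac T{2J}\Big\rceil .
\]
We may assume $L\ge4$, so that $Q\ge4$ and $J\ge1$. Since $T\le2K$ and $J\le K$, we have $K/J\le n\le4K/J$.

\emph{Step 1. Two priors.} By (F1), the functional $P\mapsto\eta P'(0)$ has norm at most $2$ on the
polynomials of degree at most $Q$ in $C[-\omega,\omega]$. By the Hahn--Banach and Riesz theorems it is
represented by a signed measure $\nu$ with total mass zero and total variation at most $2$. Adding the same
atom to its positive and negative parts gives probability measures $\mu_\pm$ on $[-\omega,\omega]$ with
$\mu_+-\mu_-=\nu$. Thus
\begin{equation}\label{eq:moments}
\int x\,d\nu=\eta,\qquad\int x^q\,d\nu=0\ \ (2\le q\le Q),\qquad
\Big\lvert\int x^q\,d\nu\Big\rvert\le2\omega^q\ \ (q>Q).
\end{equation}

Split $\{1,\dots,nJ\}$ into consecutive blocks $I_1,\dots,I_J$ of length $n$, and let $j(s)$ be the block
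containing $s$. Draw the following independently. The amplitudes $x_1,\dots,x_J$ have law $\mu_+$ under the
first prior and $\mu_-$ under the second. The $u_s$ are uniform signs and the $e_s$ are standard normal. Each
pair $(z_{2i-1},z_{2i})$ is uniform on $\{(0,1),(1,0)\}$. Set
\[
F_{st}=n^{-1/2}\,x_{j(s)}\,z_s\,u_su_t\,L^{j(t)-j(s)} .
\]
This matrix has rank at most one. Since $L^J\le\sqrt{KB}$, its entries are bounded by
$\omega\sqrt{J/K}\,L^{J-1}\le\omega\sqrt B\le B/2$.

Give cohort $g$ the untreated means in row $s=g+h$, and from now on index cohorts by $s$. The cohorts with
$z_s=0$ are clean, so $\delta\in\Delta^{1/2}(B)$. Let the treatment effect be $0$ for $t<s$, $e_s-F_{ss}$ for
$t=s$, and $-F_{st}$ for $t>s$. The cohort effect is then
\begin{equation}\label{eq:target}
\theta_s=e_s-n^{-1/2}x_{j(s)}z_s,
\end{equation}
which does not involve $u$.

We give the procedure the whole array $W_{st}=F_{st}+\xi_{st}$, $1\le t<s\le nJ$, including the rows that
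belong to no cohort. Those rows have weight zero. The observation at $t=s$ is $e_s$ plus noise, and all
remaining observations are pure noise. Write $Y$ for all these data together with any randomization, and
$P_\pm$ for the two joint laws of $(x,z,e,Y)$.

\emph{Step 2. Decoupling the blocks.} Define $\tilde P_\pm$ like $P_\pm$, but replace $W_{st}$ by pure noise
whenever $j(t)<j(s)$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\pm,\tilde P_\pm)\le\sqrt J/L=o(1).
\end{equation}
It suffices to compare the laws of $W$ given $(x,z)$. We may take $z\equiv1$, because any other $z$ is
obtained by replacing some rows with fresh noise, which cannot increase total variation.

Let $W_j$ collect the entries with $s,t\in I_j$. Under both laws $W_j$ equals $x_jX(u)$ plus noise, where
$X(u)=n^{-1/2}(u_su_t)_{t<s}$ with indices in $I_j$. For two sign vectors put
$R_j=n^{-1/2}\sum_{s\in I_j}u_su_s'$, so that $X(u)\cdot X(u')=(R_j^2-1)/2$. Let $\langle\cdot\rangle$ denote
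expectation over two independent draws $u,u'$ from the posterior given $W_1,\dots,W_J$. This posterior is a
product over blocks.

Let $Z(u)$ be the vector of entries $F_{st}$ with $j(t)<j(s)$, and let $W_{\mathrm{off}}$ be the matching
part of $W$. The likelihood ratio $\Lambda$ of the original law to the decoupled one is
$\langle\exp(Z(u)\cdot W_{\mathrm{off}}-\lVert Z(u)\rVert^2/2)\rangle$. Integrating out $W_{\mathrm{off}}$
gives $\tilde\E\Lambda^2=\E\langle e^{Z(u)\cdot Z(u')}\rangle$. Moreover
\[
Z(u)\cdot Z(u')=\sum_{l<j}x_j^2L^{2(l-j)}R_jR_l\le\frac{\omega^2}{L^2-1}\sum_jR_j^2\le L^{-2}\sum_jR_j^2 .
\]
Independence across blocks and Jensen's inequality now yield
$\tilde\E\Lambda^2\le\prod_j(\E\langle e^{R_j^2/16}\rangle)^{16/L^2}$. Let $\Lambda_j$ be the density of $W_j$
with respect to pure noise. By Cauchy--Schwarz, $x_j^2\le1/4$ and (F3),
\[
\E\langle e^{R_j^2/16}\rangle=\E_0\big[\Lambda_j\langle e^{R_j^2/16}\rangle\big]
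\le\Big(\E_0\big[\Lambda_j^2\langle e^{R_j^2/8}\rangle\big]\Big)^{1/2}
=\Big(\E_{u,u'}e^{R_j^2/8+x_j^2(R_j^2-1)/2}\Big)^{1/2}\le2^{1/4},
\]
where $\E_{u,u'}$ is over independent uniform signs. Hence
$\tilde\E\Lambda^2\le2^{4J/L^2}\le1+4J/L^2$. The bound
$\mathrm{TV}\le\frac12(\tilde\E\Lambda^2-1)^{1/2}$ proves \eqref{eq:tv}.

\emph{Step 3. Separating all posterior means.} Under $\tilde P_\pm$ the blocks are independent, because $n$
is even and no pair straddles two blocks. Consider one block. Given $(x,z)$, the density of its data with
respect to pure noise is
\[
\Lambda_{x,z}=\E_u\exp\big(xX_z(u)\cdot W_j-x^2\lVert X_z(u)\rVert^2/2\big)=\sum_{q\ge0}x^q\psi_{q,z},
\qquad X_z(u)=n^{-1/2}(z_su_su_t)_{t<s}.
\]
This is the Hermite expansion, and $\psi_{q,z}$ lies in the $q$th chaos. We have $\psi_{0,z}=1$, and
$\psi_{1,z}=0$ because $\E_uX_z(u)=0$. With norms taken under pure noise,
$\lVert\psi_{q,z}\rVert_2^2=\E_{u,u'}(X_z(u)\cdot X_z(u'))^q/q!$. On expanding the power, every term has
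nonnegative expectation, so this norm is largest at $z\equiv1$. For $q\ge1$, (F3) gives
\[
\lVert\psi_{q,z}\rVert_2^2\le\frac{\E(R_j^2-1)^q}{2^qq!}\le\frac{(2q-1)!!+1}{2^qq!}\le1 .
\]

The marginal densities of the block are $\Lambda_\pm=\int\E_z\Lambda_{x,z}\,d\mu_\pm(x)$. Define
$U=\E_z\lvert\int x\Lambda_{x,z}\,d\nu(x)-\eta\rvert$ and $\zeta=4\omega^{Q+1}$. By \eqref{eq:moments} and
(F2),
\begin{equation}\label{eq:norms}
\lVert\Lambda_+-\Lambda_-\rVert_2\le\zeta,\qquad\lVert U\rVert_2\le\zeta,\qquad
\lVert\Lambda_+\rVert_{Q+1}\le\sum_{q\ge0}(\omega\sqrt Q)^q=2 .
\end{equation}
The first bound shows that the laws of $Y$ under $\tilde P_+$ and $\tilde P_-$ are within $J\zeta=o(1)$ in
total variation.

Call the block good if $\Lambda_+\le4$ and $U+\lvert\Lambda_+-\Lambda_-\rvert\le\eta\Lambda_+/16$. By
\eqref{eq:norms}, the $\tilde P_+$-probability that it is not good is at most
\[
4^{-Q}\E_0\Lambda_+^{Q+1}+\frac{16}\eta\E_0\big(U+\lvert\Lambda_+-\Lambda_-\rvert\big)
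\le2^{1-Q}+64Q\omega^Q\le18\cdot2^{-Q}\le\frac{18}{L^2}.
\]
So all $J$ blocks are good with $\tilde P_+$-probability $1-o(1)$.

For $s$ in the block, the posterior mean of $xz_s$ is $A_{\pm,s}/\Lambda_\pm$, where
$A_{\pm,s}=\int x\,\E_z[z_s\Lambda_{x,z}]\,d\mu_\pm(x)$. Since $\E z_s=1/2$ and $0\le z_s\le1$, we have
$A_{+,s}-A_{-,s}\ge\eta/2-U$ for every $s$. Also $\lvert A_{-,s}/\Lambda_-\rvert\le1$. On a good block,
therefore,
\begin{equation}\label{eq:sep}
\frac{A_{+,s}}{\Lambda_+}-\frac{A_{-,s}}{\Lambda_-}
=\frac{A_{+,s}-A_{-,s}}{\Lambda_+}+\frac{A_{-,s}}{\Lambda_-}\cdot\frac{\Lambda_--\Lambda_+}{\Lambda_+}
\ge\frac\eta8-\frac\eta{16}=\frac\eta{16}\qquad\text{for all }s .
\end{equation}

\emph{Step 4. The length of the interval.} Condition on $Y$, which fixes $\hat w$ and $\CI$. Under both
$\tilde P_+$ and $\tilde P_-$, the sum $\sum_s\hat w_se_s$ has the same normal posterior, with variance
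$\lVert\hat w\rVert^2/2$, and it is independent of $(x,z)$. By \eqref{eq:target}, the rest of the target is a
sum over blocks of conditionally independent terms. The $j$th term is bounded by
$n^{-1/2}\omega\sum_{s\in I_j}\hat w_s\le\omega(\sum_{s\in I_j}\hat w_s^2)^{1/2}$. Each posterior of
$\theta(\hat w)$ therefore has variance at most $\lVert\hat w\rVert^2$ and density at most
$1/\lVert\hat w\rVert$. If all blocks are good, \eqref{eq:sep} shows that the two posterior means differ by
at least
\[
\Delta_0=\frac\eta{16\sqrt n}\ge\frac1{32\,Q^{3/2}}\sqrt{\frac JK}\ge\frac{c'}{(\log L)^2}\sqrt{\frac LK},
\]
for an absolute constant $c'>0$.

Let $\pi_\pm=\tilde P_\pm(\theta(\hat w)\in\CI\mid Y)$, and define $\kappa\in(0,1/6)$ by
$9\kappa^2=(1-2\alpha)/4$. Suppose that all blocks are good and $\lvert\CI\rvert<\kappa^2\Delta_0$. If
$\lVert\hat w\rVert\ge\kappa\Delta_0$, the density bound gives $\pi_\pm\le\kappa$. If
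$\lVert\hat w\rVert<\kappa\Delta_0$, we use that $\CI$ lies at least $\Delta_0/3$ away from one of the
posterior means, so Chebyshev's inequality gives $\min\{\pi_+,\pi_-\}\le9\kappa^2$. In both cases
$\pi_++\pi_-\le1+9\kappa^2$. Combining this with honesty, \eqref{eq:tv} and Step~3,
\[
2(1-\alpha)\le\tilde\E_+(\pi_++\pi_-)+o(1)\le1+9\kappa^2+P_+\big(\lvert\CI\rvert\ge\kappa^2\Delta_0\big)+o(1).
\]
For large $K_0$ this gives $P_+(\lvert\CI\rvert\ge\kappa^2\Delta_0)\ge1/2-\alpha$. The left side is an average
over parameter values with $\delta\in\Delta^{1/2}(B)$, so the inequality holds at one of them.
\end{proof}

The upper bound needs one more lemma. Let $\Pi A$ denote the matrix $A$ with the entries $t\ge g$ set to zero,
and let $\lVert\cdot\rVert$ be the Frobenius norm. The matrix $\Pi A$ need not have low rank when $A$ does, so
we bound its correlation with the noise by counting sign patterns, adapting the packing argument of
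\citet{dudley1978}.

\begin{lemma}[Noise level of the fit]\label{lem:width}
Let $\Xi=\sup\{\xi\cdot\Pi A:\operatorname{rank}A\le d,\ \lVert\Pi A\rVert=1\}$. Then
$\E\,\Xi\le C\sqrt{d(K+T)}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
The matrices $\Pi A$ are the values of a quadratic map of $m=d(K+T)$ real variables. Suppose $M$ of them have
norm one and are pairwise at least $\varepsilon\le2$ apart. A standard normal linear functional gives
opposite signs to a given pair with probability at least $\varepsilon/\pi$. By a union bound, there are
$q=m+\lfloor2\pi\varepsilon^{-1}\log M\rfloor$ linear functionals on which the $M$ points have distinct
patterns of strict signs. By \citet{warren1968}, $q\ge m$ polynomials of degree at most two in $m$ variables
have at most $(8eq/m)^m$ such patterns. With $y=m^{-1}\log M$ this reads
\[
e^y\le8e(1+2\pi y/\varepsilon)\le(32e\pi/\varepsilon)\,e^{y/2}.
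\]
So the packing number satisfies $\log M(\varepsilon)\le2m\log(32e\pi/\varepsilon)$. Dudley's entropy bound
$\E\,\Xi\le C\int_0^2\sqrt{\log M(\varepsilon)}\,d\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants depend only on $(r,h,\alpha)$. Write $\hat\beta_g(t)=D_{gt}+\tau_g(t)+\sigma\xi_{gt}$, where
\[
D_{gt}=\delta_g(t)-\sigma\xi_{g,g-1}-\sigma_0(\xi_{\infty t}-\xi_{\infty,g-1}).
\]
The matrix $D$ is the sum of $\lambda_g'f_t$, a row effect and a column effect, so its rank is at most $r+2$.
Put $d=2r+4$. Let $\Omega$ be the event that $\max\lvert D_{gt}\rvert\le\bar B$ and $\Xi\le C\sqrt K$. By a
Gaussian union bound, Lemma~\ref{lem:width} and Markov's inequality, we can choose $C_0$ and $C$ so that
$\Pr(\Omega)\ge1-\alpha/4$.

On $\Omega$ the matrix $D$ is feasible for the fit. The error $A=\hat D-D$ has rank at most $d$ and entries
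bounded by $2\bar B$. Optimality of $\hat D$ gives $\lVert\Pi A\rVert^2\le2\sigma\,\xi\cdot\Pi A$, and hence
$\sum_gs_g^2\le4\sigma^2\Xi^2\le C\sigma^2K$. The estimation errors are
\begin{equation}\label{eq:err}
\hat\theta_g-\theta_g=\sigma\xi_{g,g+h}-A_{g,g+h}.
\end{equation}

Let $y_g=v_g^2/(s_g^2+\sigma^2)$. Applying Lemma~\ref{lem:extra} with $\varepsilon=\sigma$ to each residue
class of $g$ modulo $h+1$ gives
\[
\sum_g\log(1+y_g)\le(h+1)d\log(1+4K\bar B^2/\sigma^2)\le CL .
\]
Let $\mathcal E=\{g:y_g>1\}$. Then $\lvert\mathcal E\rvert\le CL$ and $\sum_{g\notin\mathcal E}y_g\le CL$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:regular}
\sum_{g\notin\mathcal E}v_g\le\Big(\sum_{g\notin\mathcal E}y_g\Big)^{1/2}
\Big(\sum_g(s_g^2+\sigma^2)\Big)^{1/2}\le C\sigma\sqrt{KL}.
\end{equation}

(i) For $0<x\le2\bar B$, let $N_x$ count the cohorts of $\mathcal E$ in a given residue class that have
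$v_g\ge x$. They satisfy $v_g^2/(s_g^2+x^2)\ge1/2$. Lemma~\ref{lem:extra} with $\varepsilon=x$ gives
$(3/2)^{N_x}\le(1+N_x)^d(2\bar B/x)^{2d}$, so $N_x\le C(1+\log(2\bar B/x))$. Integrating over $x$ and summing
over classes yields $\sum_{g\in\mathcal E}v_g\le C\bar B$. Together with \eqref{eq:regular}, this gives
$K^{-1}\sum_gv_g\le C(\sigma\sqrt{L/K}+B/K)$ on $\Omega$. The average of the noise terms in \eqref{eq:err} is
$\mathcal N(0,\sigma^2/K)$, and the claim follows.

(ii) Let $\hat S$ be a uniform set of $k=\lfloor cK/L\rfloor\ge1$ cohorts, independent of the data. Given data
in $\Omega$, it meets $\mathcal E$ with probability at most $k\lvert\mathcal E\rvert/K$, which is at most
$\alpha/4$ for small $c$. By \eqref{eq:regular} and Markov's inequality,
$k^{-1}\sum_{g\in\hat S\setminus\mathcal E}v_g\le C\sigma\sqrt{L/K}$ except with probability $\alpha/4$. The
average noise over $\hat S$ is $\mathcal N(0,\sigma^2/k)$, so it is at most $C\sigma\sqrt{L/K}$ in absolute
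value except with probability $\alpha/4$. A union bound over these three events and $\Omega^c$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Constants depend only on $(K,k,r,\alpha)$, and $\hat S$ is the retained set.

\emph{Lower bound.} A uniform set of $N$ cohorts meets any given set of at least $k$ cohorts with probability
at least $p(N)$. By averaging, some fixed set $S=\{g_1<\dots<g_N\}$ has
$\Pr_0(\hat S\cap S\neq\varnothing)\ge p(N)$.

Let $d=\min\{r,N\}$ and $\rho=(B/\sigma)^{1/N}\ge1$. Arrange $1,\dots,N$ in a cycle. Let $P_i$ be the
polynomial of degree $d-1$ that equals one at $i$ and vanishes at the $d-1$ cyclic predecessors of $i$.
Define
\[
F_{g_i,g_j}=x\,\rho^{\,j-i}P_i(j),
\]
and set all other entries of $F$ to zero. The rank of $F$ is at most $d$, since polynomials of degree less
than $d$ form a space of dimension $d$. For $j<i$ the entry vanishes unless $i-j\ge d$. For $j>i$ it vanishes
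unless $j-i\le N-d$.

Take $\lvert x\rvert\le x_0:=\varepsilon\sigma\rho^d=\varepsilon\sigma^{1-\gamma}B^\gamma$. The pre-treatment
entries of $F$ are then at most $C\varepsilon\sigma$ in absolute value, and all entries are at most
$C\varepsilon\sigma\rho^N=C\varepsilon B$. Use $F$ as the matrix of untreated means, and set
$\tau_g(t)=-F_{gt}$ for $t\ge g$. For a small constant $\varepsilon$, this parameter lies in the class and the
law of the data is within $(p(N)-\alpha)/2$ of $\Pr_0$ in total variation.

The target is $-x\hat q$, where $\hat q=\lvert\hat S\cap S\rvert/\lvert\hat S\rvert$. Honesty therefore gives
\[
\textstyle\Pr_0\big(-x\hat q\in\CI,\ \hat q>0\big)\ge(p(N)-\alpha)/2\qquad\text{for all }\lvert x\rvert\le x_0 .
\]
When $\hat q>0$ it is at least $1/K$, so the set of $x$ with $-x\hat q\in\CI$ has measure at most
$K\lvert\CI\rvert$. Integrating over $x$ yields $K\,\E_0\lvert\CI\rvert\ge(p(N)-\alpha)x_0$.

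\emph{Upper bound.} Draw $\hat S$ uniformly among sets of $k$ cohorts. Each event-study coefficient has
variance at most $4\sigma^2$. Choose a constant $q$ so that all of them are within $q\sigma$ of their means
except with probability $\alpha-p(N-1)$. On that event
\[
\hat m=q\sigma+\max_g\max_{t<g}\lvert\hat\beta_g(t)\rvert
\]
bounds every population pre-trend. The matrix $A_{gt}=\delta_g(t)-\delta_g(1)=\lambda_g'(f_t-f_1)$ has rank at
most $r$, entries bounded by $2B$, and $s_g\le\varepsilon:=2\sqrt K\,\hat m$.

Let $v_{(N)}$ be the $N$th largest $v_g$. Lemma~\ref{lem:extra}, applied to the $N$ cohorts with the largest
$v_g$, gives
\[
v_{(N)}^2\le2\varepsilon^2\big(1+4NB^2/\varepsilon^2\big)^{r/N}.
\]
For $r\le N$ this implies $v_{(N)}\le C(\hat m+\hat m^{1-\gamma}B^\gamma)$. For $r>N$ the same bound follows
from $v_{(N)}\le2B$.

With probability $1-p(N-1)$, the set $\hat S$ avoids the $N-1$ cohorts with the largest $v_g$. On both events,
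every $g\in\hat S$ satisfies
\[
\lvert\hat\beta_g(g)-\theta_g\rvert\le q\sigma+\lvert\delta_g(g)\rvert\le2\hat m+v_{(N)}.
\]
Hence the interval centred at $k^{-1}\sum_{g\in\hat S}\hat\beta_g(g)$ with half-length
$C(\hat m+\hat m^{1-\gamma}B^\gamma)$ is honest. Finally $\E_0\hat m\le C\sigma$. By Jensen's inequality and
$\sigma\le B$, the expected length is at most $C\sigma^{1-\gamma}B^\gamma$.
\end{proof}

\end{document}
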